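# Exact Semidefinite Approaches to Two-level Vertical Orderings Need Size $n^{\Omega(n)}$

Claude

*Autonomous unpublished manuscript*

We determine how far the exact approaches of Chimani and Hungerländer to the *multi-level vertical ordering (MLVO)* problem can be improved in the worst case. Take any linear or semidefinite relaxation for two levels of $n$ nodes each whose constraints do not depend on the edge set, and allow arbitrary branching on the ordering variables. We prove that either the relaxation has size $n^{\Omega(n)}$, or some simple unweighted graph requires $n^{\Omega(n)}$ branch-and-bound nodes. Complete enumeration matches this up to the constant in the exponent. No complexity assumption is used.

The bound is caused by squaring the horizontal distances: without the squares, a linear program of size $O(n^2 4^n)$ is exact. As a consequence, the quadratic ordering polytope and the quadratic assignment polytope have semidefinite extension complexity $n^{\Theta(n)}$.

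*Key words:* Quadratic ordering problem, verticality, semidefinite extended formulations, branch-and-bound, lower bounds.

## 1. Introduction

In MLVO, the nodes of a graph lie on levels, and each level is to be ordered so that the sum of the squared horizontal edge lengths is minimum. Chimani and Hungerländer proposed this objective as an alternative to crossing minimization [7, 8]. In [7] they give integer linear and quadratic programs, strengthened by degree and complete-bipartite constraints, and two semidefinite programs, $(\mathtt{SDP}_1)$ and $(\mathtt{SDP}_2)$, in the tradition of [5]. Their linear and quadratic programs produce huge search trees, whereas the semidefinite bound is often exact or nearly so. They name larger clique inequalities as a possible further strengthening.

We ask what any such strengthening can achieve, alone or together with branching. Already for two levels of $n$ nodes, we show that the relaxation or the search tree must have size $n^{\Omega(n)}$. This holds for every choice of additional variables and of linear or semidefinite constraints that is independent of the edge set, and for every rule for branching on ordering variables.

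This separates MLVO from most of its relatives. Linear ordering, linear arrangement and betweenness admit dynamic programs over node subsets [2, 16], and hence exact linear programs of size $2^n n^{O(1)}$, cf. [18]. A similar program solves the two-level problem with unsquared distances, which is called *LC* in [7].

Unconditional bounds on formulations go back to Yannakakis [21]. Fiorini et al. [11] proved exponential bounds for linear formulations of the cut polytope. Lee, Raghavendra and Steurer [17] proved bounds of the form $2^{n^{\Omega(1)}}$ for semidefinite ones, and a recent preprint [22] announces exponential bounds for both types. Exponential bounds for general branch-and-bound trees are given in [10]. However, a Boolean problem on $k$ variables always has a formulation of size $2^k$. A reduction that spends one node or more per Boolean variable therefore cannot pass $2^{O(n)}$. We know of no earlier bound for MLVO beyond this barrier.

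Time bounds of the form $n^{\Omega(n)}$ were derived from the Exponential Time Hypothesis for ordering constraints of arity four [16] and for quadratic assignment [9]. Those problems have far richer objective functions than MLVO, and the hypothesis has since been reported to be false [23].

Our proof lets an average node carry $\Omega(\log n)$ bits. Following the pattern of [6, 12, 17], we substitute a two-party gadget into a system that is hard for sums of squares. Our gadget asks whether a point lies slightly above or slightly below a line. It is algebraically simple but has polynomially small discrepancy, a combination found by Hatami, Hosseini and Lovett [15]. We analyze the substitution by taking matrix square roots one coordinate at a time. This argument is self-contained, but in view of [22] we claim no priority for the principle that linear sum-of-squares degree yields exponential bounds. Most of the work then goes into expressing the resulting objective functions by unweighted edges, with only a constant factor more nodes.

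Throughout, $G=(V_1\,\dot\cup\,V_2,E)$ is a simple graph with $E\subseteq V_1\times V_2$ and $|V_1|=|V_2|=n$. An *ordering* $\pi$ assigns the positions $X(u)\in[n]=\{1,\dots,n\}$ bijectively on each level. Its non-verticality is
$$\mathfrak d_G(\pi)=\sum_{uv\in E}(X(u)-X(v))^2,$$
and $v_*(G)$ is the minimum. For these graphs, the proper and non-proper problems of [7] coincide, as do the narrow and wide alignment schemes.

Section 2 states the result. Section 3 constructs hard objective functions, and Sections 4 and 5 turn them into graphs. Section 6 deals with branching, and Section 7 draws polyhedral consequences.

## 2. Exact Approaches

We use the standard notion of a formulation [3, 17] and add branching. A *lifting of order $r$* assigns to each ordering $\pi$ an $r\times r$ matrix $Z_\pi\succeq0$. We require that for every graph $G$ some affine function $w_G$ satisfies $w_G(Z_\pi)=\mathfrak d_G(\pi)$ for all $\pi$. For a set $\Pi$ of orderings, the lifting gives the bound
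$$\mathrm{lb}_G(\Pi)=\inf\{w_G(Z): Z\succeq0,\ Z\in\operatorname{aff}\{Z_\pi:\pi\in\Pi\}\}.$$
Thus all linear equations valid on $\Pi$, including all variable fixings, are granted for free.

A *branching tree* is a binary decision tree in which each inner vertex asks for the relative order of two nodes of one level. Its leaves partition the orderings. The tree *closes* $G$ if $\mathrm{lb}_G(\Pi)\ge v_*(G)-n$ for the set $\Pi$ of every leaf. This is weaker than what a proof of optimality requires. The tree may depend on $G$ in any way.

**Scope.** A valid linear inequality is a $1\times1$ diagonal block of $Z_\pi$ that holds its slack, and a convex square is modeled by a $2\times2$ block. Hence a lifting of polynomial order is at least as strong as $(\mathtt{SDP}_2)$. All degree and complete-bipartite constraints, for all node subsets, add $4^n n^{O(1)}$ to the order. All clique inequalities of size at most $k$ add $n^{O(k)}$. The model does not cover cuts drawn from an unrestricted pool, dominance rules, or branching on general disjunctions.

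**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and every lifting of order at most $n^{cn}$, there is a graph $G$ for which every closing branching tree has at least $n^{cn}$ leaves.*

In particular, without branching such a lifting misses the optimum of some graph by more than $n$. The theorem is best possible up to $c$, and it needs the quadratic objective.

**Lemma 2.** *There is an exact lifting of order $(n!)^2$, and every lifting closes every graph with $(n!)^2$ leaves. For the objective $\sum_{uv\in E}|X(u)-X(v)|$, there is an exact diagonal lifting of order at most $n^2 4^n$.*

*Proof.* For the first two claims, use one diagonal entry, respectively one leaf, per ordering.

For the third, consider the acyclic network on the pairs $(U_1,U_2)$ with $U_i\subseteq V_i$ and $|U_1|=|U_2|$, where an arc adds one node to each set. Orderings correspond to source–sink paths. Charge a visit to $(U_1,U_2)$ with the number of edges that have exactly one end in $U_1\cup U_2$. A path then costs $\sum_{uv\in E}|X(u)-X(v)|$, and the unit flow polytope is integral. □

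We will use bounds through the usual factorization argument [11, 13, 21].

**Lemma 3.** *If $\Pi\neq\emptyset$ and $\mathrm{lb}_G(\Pi)\ge v$, then there is a matrix $A\succeq0$ of order $r+1$ with $\mathfrak d_G(\pi)-v=\langle A,Z_\pi\oplus1\rangle$ for all $\pi\in\Pi$.*

*Proof.* Restrict all matrices to the sum of the ranges of the $Z_\pi$, $\pi\in\Pi$. Their mean is positive definite there, so the dual program attains the value $\mathrm{lb}_G(\Pi)$. This gives $A'\succeq0$ with $w_G(Z)-\mathrm{lb}_G(\Pi)=\langle A',Z\rangle$ on the affine hull. Extend $A'$ by zero and append the diagonal entry $\mathrm{lb}_G(\Pi)-v$. □

## 3. Hard Objective Functions

For $z\in\{-1,1\}^m$ and $S\subseteq[m]$, write $z^S=\prod_{i\in S}z_i$. We start from the following known result.

**Theorem 4** (Grigoriev [14], Schoenebeck [20]). *For all large $m$ there are $N=\Theta(m)$ equations $z^{S_j}=\beta_j$, with $|S_j|=3$ and $\beta_j=\pm1$, and an integer $d=\Omega(m)$, such that:*

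1. *Every $z\in\{-1,1\}^m$ violates at least $N/3$ equations, and every variable occurs in $O(\log m)$ equations.*
2. *There is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2d$ on $\{-1,1\}^m$ with $\tilde{\mathbb E}1=1$, with $\tilde{\mathbb E}z^{S_j}=\beta_j$ for all $j$, and with $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le d$.*

A random system of sufficiently large constant density has both properties with high probability, the first by Chernoff bounds. Property 2 implies $|\tilde{\mathbb E}z^S|\le1$. We put $\tilde{\mathbb E}z^S=0$ for $|S|>2d$.

Let $h=\lfloor m^\gamma\rfloor$, where the constant $\gamma>0$ is fixed at the end of Section 4. We call a number *small* if its absolute value is at most $h^{O(1)}$, with an exponent independent of $\gamma$. We always assume that $m$ is large.

**Points and Lines.** Put $\sigma=h^6$ and
$$\mathcal L=[h^4]\times\{h^8+1,\dots,2h^8\},\qquad \mathcal Y=[h^4]\times[4h^8].$$
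The residual of a point $y=(s,t)\in\mathcal Y$ with respect to a line $\lambda=(a,b)\in\mathcal L$ is $\ell(\lambda,y)=t-as-b$.

For $z=\pm1$, define a distribution $\nu_{\lambda,z}$ on $\mathcal Y$ as follows. Choose $s\in[h^4]$ and an integer $e\in[-\sigma/10,\sigma/10]$ uniformly and independently, and set $t=as+b+z\sigma+e$. Let
$$(T_zg)(\lambda)=\mathbb E_{y\sim\nu_{\lambda,z}}\,g(y).$$
All $L^2$ norms refer to uniform probability measures.

**Lemma 5.** *We have $\|T_\pm\|\le2$ and $\|T_+-T_-\|\le h^{-1/3}$.*

*Proof.* Read $t$ modulo $4h^8$ and let $b$ range over all residues. Restricting back to $\mathcal L$ increases norms by a factor of at most $2$.

Write $\chi(x)=\exp(2\pi\mathrm i x)$ and expand $g(s,t)=\sum_\theta g_\theta(s)\chi(\theta t)$, with frequencies $|\theta|\le1/2$. Then
$$T_zg(a,b)=\sum_\theta\chi(\theta b)\,\chi(z\sigma\theta)\,\varphi(\theta)\,(U_\theta g_\theta)(a),$$
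where $\varphi(\theta)=\mathbb E_e\chi(\theta e)$ and $(U_\theta f)(a)=\mathbb E_sf(s)\chi(\theta as)$. Both $|\varphi(\theta)|$ and $\|U_\theta\|$ are at most $1$. Parseval's identity gives $\|T_\pm\|\le2$ and
$$\|T_+-T_-\|\le4\max_\theta|\sin(2\pi\sigma\theta)|\,|\varphi(\theta)|\,\|U_\theta\|.$$

If $|\theta|\le h^{-7}$, the sine is $O(1/h)$. If $|\theta|\ge h^{-5}$, summing a geometric series gives $|\varphi(\theta)|=O(1/(\sigma|\theta|))=O(1/h)$.

In the remaining range, $|\theta(s-s')|\le1/2$ for all $s,s'\in[h^4]$. For $s\ne s'$ we thus have
$$|\mathbb E_a\chi(\theta a(s-s'))|\le\frac1{2h^4|\theta||s-s'|}\le\frac{h^3}{2|s-s'|}.$$
Bounding $\|U_\theta^*U_\theta\|$ by its largest absolute row sum gives $\|U_\theta\|^2=O((\log h)/h)$. □

**Substitution.** For $\lambda\in\mathcal L^m$ and $y\in\mathcal Y^m$, define
$$f_\lambda(y)=\sum_{j=1}^N\Big(\prod_{i\in S_j}\ell(\lambda_i,y_i)-\beta_j\sigma^3\Big)^2. \tag{1}$$
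Let $z_i$ be the sign of the $i$-th residual, with $z_i=1$ if the residual is zero. Each equation violated by $z$ contributes at least $\sigma^6$. Hence
$$f_\lambda(y)\ge N\sigma^6/3. \tag{2}$$
Even a weaker inequality has no small semidefinite certificates.

**Lemma 6.** *Let $\Lambda$ contain at least half of $\mathcal L^m$. Suppose that positive semidefinite matrices $A_\lambda,B_y$ of order $r$ satisfy*
$$f_\lambda(y)-N\sigma^6/4=\langle A_\lambda,B_y\rangle\qquad\text{for all }\lambda\in\Lambda,\ y\in\mathcal Y^m.$$
*Then $r\ge m^{c_1m}$, where $c_1>0$ depends only on $\gamma$.*

*Proof.* We first rescale, cf. [4]. We may assume that the ranges of the $B_y$ span the whole space. Take a convex combination of the $B_y$ of maximum determinant, and change bases so that it becomes $I$. First-order optimality gives $\operatorname{tr}B_y\le r$. Moreover, $\operatorname{tr}A_\lambda=\langle A_\lambda,I\rangle\le\max f_\lambda\le Nh^{O(1)}$. The Frobenius norms obey the same bounds.

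Let $\tau=h^{1/6}$, and let $J_i(z)$ be the block column with blocks $\tau^{-|S|}z^SI_r$ for $S\subseteq[i]$. We construct matrices $\Gamma_i\succeq0$ of order $2^ir$, depending on $(\lambda_1,\dots,\lambda_i,y_{i+1},\dots,y_m)$ but not on $z$, such that
$$\mathbb E_{y_1\sim\nu_{\lambda_1,z_1}}\cdots\mathbb E_{y_i\sim\nu_{\lambda_i,z_i}}B_y=J_i(z)^\top\Gamma_iJ_i(z),\qquad\|\Gamma_i\|\le3^ir. \tag{3}$$
Here $\|\cdot\|$ is the root mean square of the Frobenius norm over all arguments.

Start with $\Gamma_0=B_y$. Given $\Gamma_i$, apply $T_\pm$ entrywise in the argument $y_{i+1}$, and put
$$W_\pm=(T_\pm\Gamma_i)^{1/2},\qquad W_0=\tfrac12(W_++W_-),\qquad W_1=\tfrac12(W_+-W_-),$$
$$\Gamma_{i+1}=\begin{pmatrix}W_0&\tau W_1\end{pmatrix}^\top\begin{pmatrix}W_0&\tau W_1\end{pmatrix}.$$
We have $\begin{pmatrix}W_0&\tau W_1\end{pmatrix}J_{i+1}=(W_0+z_{i+1}W_1)J_i$, so the identity in (3) is preserved.

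For the norm, we use an inequality of Powers–Størmer type [19]:
$$\|(W_+-W_-)^2\|_F\le\|W_+^2-W_-^2\|_F.$$
To verify it, work in an eigenbasis of $W_+-W_-$, with eigenvalues $\epsilon_k$. The $k$-th diagonal entry of $W_+^2-W_-^2$ is $\epsilon_k(W_++W_-)_{kk}$, and $(W_++W_-)_{kk}\ge|\epsilon_k|$.

Furthermore, $0\preceq W_0^2\preceq W_0^2+W_1^2=\frac12(T_++T_-)\Gamma_i$. Lemma 5 now yields
$$\|\Gamma_{i+1}\|=\|W_0^2+\tau^2W_1^2\|\le2\|\Gamma_i\|+\tfrac{\tau^2}4\|(T_+-T_-)\Gamma_i\|\le3\|\Gamma_i\|.$$
This proves (3).

Since $\Lambda$ has density at least $1/2$, some $\lambda\in\Lambda$ has $\|\Gamma_m(\lambda)\|_F\le2\cdot3^mr$. Fix it, and let $C_{S,S'}$ be the inner product of $A_\lambda$ with the $(S,S')$ block of $\Gamma_m(\lambda)$. Then $C\succeq0$ and $|C_{S,S'}|\le3^mrNh^{O(1)}$.

Now average the assumed identity over independent $y_i\sim\nu_{\lambda_i,z_i}$. The residuals have means $\sigma z_i$ and a common second moment $\rho\sigma^2$, where $\rho\le1.01$. We obtain, for all $z$,
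$$\sigma^6\sum_j\big(\rho^3+1-2\beta_jz^{S_j}\big)-\frac{N\sigma^6}4=\sum_{S,S'}C_{S,S'}\,\tau^{-|S|-|S'|}z^Sz^{S'}.$$
Apply $\tilde{\mathbb E}$. The left side becomes $N\sigma^6(\rho^3-5/4)\le-1$. On the right, the terms with $|S|,|S'|\le d$ form a sum of squares of polynomials of degree at most $d$, so their contribution is nonnegative. At most $4^m$ terms remain. Hence
$$1\le12^m\,\tau^{-d}\,r\,Nh^{O(1)},$$
and the claim follows from $\tau^d=m^{\Omega(m)}$. □

## 4. Models in Rank Variables

Consider variables that are partitioned into *classes*. A *ranking* $x$ assigns the values $1,\dots,|C|$ bijectively to the variables of each class $C$. We express $f_\lambda$ as a quadratic function of a ranking with $O(m)$ variables.

The function will depend on one of $2^{O(m)}$ guesses about $y$, a loss that Lemma 6 can afford. Guessing multiplicities in order to obtain bijections is an idea of [9]. The labels and noise variables introduced below are needed only for Section 6.

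### 4.1 Tables

Three points of $\mathcal Y$ have six coordinates. List the values of all $\kappa=O(1)$ monomials of degree $1$ to $6$ in these coordinates, and let $\mathcal T\subseteq[q]^\kappa$ be the set of all tuples that arise. Both $q$ and $|\mathcal T|$ are small.

Each $y$ gives equation $j$ a tuple $\alpha_j\in\mathcal T$. The $j$-th summand of (1) is an affine function of $\alpha_j$ with small integer coefficients. Denote the sum of these affine functions by $\hat f_\lambda(\alpha)$.

For each $i\in[m]$ and any two consecutive equations among those containing $i$, two *links* state that their tuples agree on the two coordinates of $y_i$. An equation is linked to at most six others. By greedy coloring, we can partition the equations into at most $N/Q+7$ *groups* of size at most
$$Q=qh|\mathcal T|+q,$$
with no link inside a group. We fill each group to size $Q$ with dummy equations. These have no links and no summand, and $y$ gives them a fixed tuple of $\mathcal T$.

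Each equation will also carry a *label* in $[h]$. Number the pairs in $[h]\times\mathcal T$ lexicographically. A *profile* of a group is a nondecreasing sequence $\iota_1,\dots,\iota_Q$ of such numbers, so there are at most $4^Q$ profiles. Given a profile, let $\bar\alpha_k$ be the tuple of the pair numbered $\iota_k$, put $\bar\alpha_k^0=0$, and define
$$p_k^l=k+q\iota_k+\bar\alpha_k^l\qquad(k\in[Q],\ 0\le l\le\kappa).$$
For each $l$, these numbers lie in $[2Q]$ and increase strictly with $k$.

For each group and each $l$, we create a *table class* of $2Q$ variables. It contains a variable $x_j^l$ for each equation $j$ of the group, and $Q$ *blockers*. The *targets* of the blockers are the $Q$ values in $[2Q]\setminus\{p_1^l,\dots,p^l_Q\}$, in increasing order. Put $\alpha_j^l(x)=x_j^l-x_j^0$, and give the group the penalty
$$\Psi=\sum_{l=1}^\kappa\Big(\sum_j\alpha_j^l(x)^2-\sum_k(\bar\alpha_k^l)^2\Big)+(\kappa Qq^2+1)\sum_{\text{blockers }u}(x_u-\mathrm{target}(u))^2. \tag{4}$$
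Let $\Phi$ be the sum of all penalties (4) and, for each link, the squared difference of the two linked entries of $\alpha(x)$.

**Lemma 7.** *There is a small power of two $D$ such that $D\Phi(x)+\hat f_\lambda(\alpha(x))\ge N\sigma^6/3$ for all $\lambda$, all profiles and all rankings $x$.*

*Proof.* If a blocker misses its target, then its group has $\Psi\ge1$. Otherwise the $x_j^l$ are a permutation of the $p_k^l$. By the strict rearrangement inequality, each bracket in (4) is then nonnegative, and it vanishes only if $x^l$ and $x^0$ order the group in the same way. So $\Psi$ is a nonnegative integer, and $\Psi=0$ implies $\alpha_j(x)\in\mathcal T$ throughout the group.

Call equation $j$ *sound* if its group has $\Psi=0$ and all links of all $i\in S_j$ hold. Every $i$ occurs in at most $Q$ equations, so at most $Q\Phi(x)$ equations are unsound. The tuples of the sound equations come from a common $y\in\mathcal Y^m$.

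Thus $\hat f_\lambda(\alpha(x))$ and $f_\lambda(y)$ differ in at most $Q\Phi(x)$ summands, each of which is small. The claim follows from (2). □

### 4.2 Removing the Weights

The products of variables in $D\Phi$ have large coefficients, which single edges cannot provide. We remove $D$ of these products at a time, using $O(D)$ new variables.

The mixed part of $\Phi$ does not depend on the profiles. It is a sum of $O(m)$ terms $\pm2x_ux_v$, with repetitions allowed. In each term, $u$ and $v$ lie in different classes, and each variable occurs in $O(1)$ terms. With the term $\pm2x_ux_v$ we associate the form $x_u\mp x_v$, whose square has the opposite mixed term.

Let $R=4QD$ and $L=hR$. The forms are the edges of a multigraph of maximum degree $O(Q)$ on the classes. Partition it into $O(Q)$ matchings, and split each matching into *bundles* of $DL$ forms, padding with zero forms. There are $O(m/(DL)+Q)$ bundles. Split each bundle into $L$ *batches* of $D$ forms.

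Let $H$ be a $\pm1$ Hadamard matrix of order $D$. For a batch with vector of forms $w$, introduce a vector $\xi$ of $D$ *noise variables* and two vectors $\zeta^+,\zeta^-$ of $D$ *mediators* each. For each of these three vectors and each coordinate, the $L$ variables from the batches of one bundle form a class.

Given integer *offsets* $\delta^\pm$ for each batch, define
$$\Theta=2D\Phi+2\hat f_\lambda(\alpha(x))+\sum_{\text{batches}}\Big(\|\zeta^+-Hw-\xi-\delta^+\|_2^2+\|\zeta^--Hw+\xi-\delta^-\|_2^2\Big), \tag{5}$$
with Euclidean norms. Place the mediators on the second level and all other variables on the first. Since
$$\|Hw+\xi\|_2^2+\|Hw-\xi\|_2^2=2D\|w\|_2^2+2\|\xi\|_2^2,$$
all mixed terms within the first level cancel in (5). There are none within the second level.

Between a mediator class and a table class there is at most one mixed term, with coefficient $\pm2$. Between a mediator class and a noise class, the mixed terms form a matching and share a coefficient $\pm2$. For classes $C,C'$, the sum of $x_ux_v$ over all of $C\times C'$ is constant on rankings. So we may replace terms with coefficient $+2$ by terms with coefficient $-2$ on the complementary pairs of $C\times C'$. On rankings, we therefore have
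$$\Theta(x)=\mathrm{const}+\sum_u(a_ux_u^2+2b_ux_u)-2\sum_{uv\in E_0}x_ux_v, \tag{6}$$
with integers $a_u,b_u$ and a simple graph $E_0$ between the two levels.

**Offsets.** On rankings, all entries of $Hw$ lie in $[-R,R]$. So the entries of $Hw\pm\xi$ that belong to one mediator class form an integer vector in $[-2L,2L]^L$.

A uniformly random integer offset vector in $[-2L,3L]^L$ turns a given such vector into a permutation of $[L]$ with probability $L!/(5L+1)^L\ge17^{-L}$. There are only $(4L+1)^L$ vectors to consider. By a union bound, some list of $2^{O(L)}$ offset vectors contains a suitable one for each of them. Fix such a list.

A *guess* consists of a profile for each group and an offset vector from the list for each mediator class. A *seed* $\eta$ consists of a label for each equation and a ranking of the noise variables.

**Lemma 8.** *If $\gamma$ is sufficiently small, then there are $\Theta(m)$ variables on each level and $2^{O(m)}$ guesses, and the following hold.*

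1. *The classes depend neither on $\lambda$ nor on the guess. The class sizes, the degrees in $E_0$ and all $|a_u|,|b_u|$ are at most $F=\lfloor m^{1/3}\rfloor$.*
2. *For every $\lambda$, every guess and every ranking, $\Theta\ge2N\sigma^6/3$.*
3. *For all $y$ and $\eta$, there are a guess $g(y,\eta)$ and a ranking $x(y,\eta)$, both independent of $\lambda$, for which $\Theta=2f_\lambda(y)$.*

*Proof.* Each class is small and has mixed terms with a small number of other classes. Hence the degrees in $E_0$ are small. The coefficients $a_u,b_u$ are small by (4) and (5), and padding adds only a small number of variables. Choosing $\gamma$ small enough gives the counts and the first claim. The second claim follows from Lemma 7.

For the third, sort each group by the pairs (label, tuple), breaking ties by index, and take the resulting profile. Give the $k$-th equation the values $p_k^l$, and put all blockers on their targets. Then $\Phi=0$ and $\hat f_\lambda=f_\lambda(y)$. Take $\xi$ from the seed, and choose offsets for which $\zeta^\pm=Hw\pm\xi+\delta^\pm$ is a ranking. □

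## 5. Two-level Graphs

We now realize (6) as a non-verticality. Suppose that each level of a graph is partitioned into a sequence of *windows*. An ordering *respects* the windows if it lists them one after the other, in the given sequence. The *load* of a window is one plus the maximum degree of its nodes.

**Lemma 9.** *There is a constant $C_0$ with the following property. Let $G_0$ have $n_0\le B$ nodes on each level and windows of total load at most $B$. Let $M\ge C_0B$ be even. Then we can extend $G_0$ to a graph $G$ by adding a left and a right pole of $M$ nodes to each level, such that:*

1. *Some optimal ordering of $G$ places $G_0$ between the poles and respects its windows.*
2. *On all orderings of this type, $\mathfrak d_G-\mathfrak d_{G_0}$ depends only on the orders within the poles.*

*Proof.* Join the two left poles completely, and likewise the two right poles. If the windows of a level have loads $\Delta_1,\Delta_2,\dots$, put
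$$r_k=2(\Delta_1+\dots+\Delta_{k-1})+\Delta_k\le2B.$$
Join each node of the $k$-th window to the first $M/2+r_k$ nodes of the right pole and the first $M/2-r_k$ nodes of the left pole on the other level. The nodes of a window have the same pole neighbors, which gives the second claim.

For the first claim, let $\varepsilon=B/M$ and $n=2M+n_0$, and center the positions at $0$. The positions of any $k$ nodes of a level sum to at most $k(n-k)/2$ in absolute value. Let $S_i^-$ and $S_i^+$ be the position sums of the left and right pole on level $i$. Only $O(\varepsilon M^2)$ edges touch $G_0$, so every ordering has
$$\mathfrak d_G=\mathrm{const}-2(S_1^-S_2^-+S_1^+S_2^+)+O(\varepsilon M^4).$$
Placing the poles at the two ends maximizes both products.

In an optimal ordering, both products are therefore positive, and all four sums have absolute value $M^2/2+O(\varepsilon M^2)$. Also $S_i^-+S_i^+=O(\varepsilon M^2)$. After reflecting both levels if necessary, we have $S_i^\pm=\pm M^2/2+O(\varepsilon M^2)$.

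Let $s(u)$ be the position sum of the neighbors of $u$. Up to $O(\varepsilon M^2)$, it equals $M^2/2$ on the right poles and $-M^2/2$ on the left poles. Now let $u$ be a node of $G_0$. Up to the same error, its right pole neighbors contribute at most $3M^2/8$. Its left pole neighbors contribute at most $-M^2/2+3M^2/8$, as we see by subtracting the non-neighbors. By symmetry, $|s(u)|\le M^2/4+O(\varepsilon M^2)$.

Suppose that $u$ lies to the right of $u'$, and let $\bar X$ be the mean of their positions. Swapping them cannot improve the ordering, which means
$$\sum_{v\sim u}(X(v)-\bar X)\ \ge\ \sum_{v\sim u'}(X(v)-\bar X). \tag{7}$$
All degrees are $M+O(\varepsilon M)$, so (7) gives $s(u)\ge s(u')-O(\varepsilon M^2)$. For large $C_0$, the nodes of $G_0$ thus lie between the left and the right pole.

Finally, suppose that $u$ is in window $k$ and $u'$ in window $k'>k$, but $u$ lies to the right of $u'$. Passing from $u$ to $u'$ replaces $r_{k'}-r_k\ge\Delta_k+\Delta_{k'}$ left pole neighbors by right pole neighbors. Each replacement raises the sum in (7) by more than $n_0$. The neighbors within $G_0$ contribute at most $(\Delta_k+\Delta_{k'})n_0$ in absolute value to both sides together. This contradicts (7). □

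**Lemma 10.** *Fix classes of size at most $F$, with $\mu\ge100F^2$ variables in total and at least $F$ on each level. Let $n\ge C_1\mu$ for a suitable constant $C_1$. Identify the variables with nodes of their levels. There is a map $x\mapsto\pi(x)$ from rankings to orderings such that:*

1. *Each class occupies a fixed interval, in the order given by $x$, and all other nodes have fixed positions.*
2. *For every $\Theta$ of the form (6) with degrees and $|a_u|,|b_u|$ at most $F$, there are a graph $G$ and a number $v_0$ with*
$$\mathfrak d_G(\pi(x))=v_0+\Theta(x)\ \text{ for all }x,\qquad v_*(G)=v_0+\min_x\Theta(x).$$

*Proof.* On each level, list the classes in a fixed sequence, starting at position $1$. Let $o_u$ be the number of positions before the class of $u$. Merge consecutive classes into windows of between $F$ and $3F$ variables, and let $j_u\le3F$ be the index of the class of $u$ within its window.

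For an ordering that respects the windows, put $x_u=X(u)-o_u$, so that $|x_u|\le3F$. Evaluate $\Theta$ by (6), and let
$$\Theta'=\Theta-32F^2\sum_uj_ux_u.$$
Swapping two consecutive nodes of a window changes $\Theta$ by at most $2(6F^2+2F+6F^2)\le28F^2$. If their classes were in the wrong order, the swap lowers the added term by at least $32F^2$. Hence every minimizer of $\Theta'$ is a ranking. On rankings, the added term is constant.

In terms of positions,
$$\Theta'=\mathrm{const}+\sum_u\big(a_uX(u)^2-2\tilde b_uX(u)\big)-2\sum_{uv\in E_0}X(u)X(v),$$
where $\tilde b_u=a_uo_u-b_u+16F^2j_u-\sum_{v:\,uv\in E_0}o_v$. In particular, $|\tilde b_u|\le3F\mu$.

Append to each level the following windows of new nodes, in this sequence:

- one window of each size $1,\dots,3F+1$;
- windows of size $F$, numbered $0,\dots,\lfloor14\mu/F\rfloor$;
- windows of size $1$, numbered $0,\dots,F^2-1$;
- one window of isolated nodes, so that both levels have the same size $n_0=O(\mu)$, with $n_0\equiv n\pmod4$.

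The graph $G_0$ contains $E_0$. In addition, we join each variable $u$ completely to three windows of the other level. The first is the window of the first kind with size $a_u-\deg_{E_0}(u)+2F+1$. Its position sum $s_u$ lies in $[0,8F\mu]$. So we can write
$$\tilde b_u+11F\mu-s_u=iF^2+i',\qquad0\le i\le14\mu/F,\quad0\le i'<F^2.$$
The other two are window $i$ of the second kind and window $i'$ of the third kind.

Now $u$ has degree $a_u+3F+2$. The positions of its new neighbors sum to $\tilde b_u$ plus a number that depends only on the level. The new nodes of a window all have the same degree, and $\sum X(u)$ and $\sum X(u)^2$ are constant on each window. Therefore $\mathfrak d_{G_0}=\Theta'+\mathrm{const}$ on all orderings that respect the windows.

There are at most $\mu/F$ windows of variables, each of load at most $4F+3$. There are $O(\mu)$ new windows, and each variable is joined to three of them. So the total load is $O(\mu)$, and Lemma 9 applies with $M=(n-n_0)/2$.

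Rename the pole nodes so that their natural order is a best one. Let $\pi(x)$ use this order, and a fixed order on the other new nodes. Then $\pi(x)$ does not depend on $\Theta$, and both claims hold. □

## 6. Branch-and-Bound

Given $n$, choose $m=\Theta(n)$ so that Lemma 10 applies to the classes of Lemma 8. For each $\lambda$ and each guess $g$, we obtain a graph $G=G(\lambda,g)$ and a number $v_0=v_0(\lambda,g)$. Write $\pi(y,\eta)=\pi(x(y,\eta))$. Then
$$v_*(G)\ge v_0+\tfrac23N\sigma^6,\qquad\mathfrak d_G(\pi(y,\eta))=v_0+2f_\lambda(y)\quad\text{if }g=g(y,\eta). \tag{8}$$
We show that a random seed leaves each leaf of a small tree dependent on few nodes. This is the random restriction method of proof complexity, cf. [1].

**Keys.** Fix a guess $g$ and a seed $\eta$. Call the variables $x_j^l$ and the mediators *mobile*. They have $\kappa+3$ *types*: one for each $l$, and one each for $\zeta^+$ and $\zeta^-$. Every other node has the same position in all $\pi(y,\eta)$ with $g(y,\eta)=g$.

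We assign keys within the table and mediator classes:

- The key of $x_j^l$ is the label of $j$.
- The key of a blocker is the label that the profile gives to the last value $p_k^l$ before its target, or $0$ if there is none.
- The key of a mediator is its entry of $(\delta^\pm\pm\xi)/(2R)$.

Recall that groups are sorted by label first, and that the entries of $Hw$ lie in $[-R,R]$. For $u,v$ in a common class and $g(y,\eta)=g$, it follows that
$$u\text{ is left of }v\text{ in }\pi(y,\eta)\quad\Longrightarrow\quad\mathrm{key}(u)\le\mathrm{key}(v)+1. \tag{9}$$

Describe a leaf by the set $P$ of pairs $(u,v)$ for which its path requires $u$ to be left of $v$. The leaf is *alive* if it contains some $\pi(y,\eta)$ with $g(y,\eta)=g$. A pair in $P$ is *open* if its nodes lie in a common table or mediator class and their keys differ by at most $1$. The mobile variables in open pairs are *critical*.

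By (9) and Lemma 10, a pair that is not open has the same relative order for all $y$ with $g(y,\eta)=g$. For these $y$, whether $\pi(y,\eta)$ belongs to a given alive leaf therefore depends only on the positions of its critical variables.

**Lemma 11.** *Fix $g$, $P$ and $K$. For a uniformly random seed, the probability that $P$ is alive and has more than $K$ critical variables is at most $2^{O(m)}(5/h)^{K/(2\kappa+6)}$.*

*Proof.* We may assume that $P$ is acyclic. If the event occurs, there is a set $U$ of at least $K/(2\kappa+6)$ critical variables of one type that are all right ends, or all left ends, of open pairs. There are $2^{O(m)}$ choices for $U$. By symmetry, we treat right ends.

As $P$ is alive, (9) shows that each $v\in U$ satisfies
$$\Big|\mathrm{key}(v)-\max\{\mathrm{key}(u):(u,v)\in P,\ u\text{ in the class of }v\}\Big|\le1. \tag{10}$$

Replace the random permutations of the noise classes by independent uniform values in $[L]$. Since $L^L/L!\le3^L$, the original probability of (10) is at most $2^{O(m)}$ times the new one.

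The keys of the mobile variables of one type are now independent. Each falls into a given interval of length $2$ with probability at most $\max\{3/h,(4R+1)/L\}\le5/h$. The keys of the blockers are fixed by $g$. Revealing the keys in a topological order of $P$ shows that (10) holds on all of $U$ with probability at most $(5/h)^{|U|}$. □

*Proof of Theorem 1.* Suppose that a lifting of order $r\le n^{cn}$ closes every graph with fewer than $n^{cn}$ leaves. Fix such a tree for each $G(\lambda,g)$. These trees do not depend on the seed. Let $K=\lfloor c_1m/3\rfloor$, with $c_1$ from Lemma 6.

Call a seed *good* for $\lambda$ if, for every $g$, every alive leaf of the tree of $G(\lambda,g)$ has at most $K$ critical variables. By Lemma 11, a random seed fails to be good with probability at most
$$2^{O(m)}\,n^{cn}\,(5/h)^{K/(2\kappa+6)}.$$
For sufficiently small $c$, this is below $1/2$. Hence some seed $\eta$ is good for a set $\Lambda$ of at least half of all $\lambda$. Fix this seed.

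Since $N\sigma^6/6\ge n$, every leaf has a bound of at least $v_0+N\sigma^6/2$, by (8). For each alive leaf $P$ of the tree of $G(\lambda,g)$, Lemma 3 thus gives, after halving, a matrix $A_{\lambda,g,P}\succeq0$ with
$$f_\lambda(y)-N\sigma^6/4=\langle A_{\lambda,g,P},\,Z_{\pi(y,\eta)}\oplus1\rangle \tag{11}$$
whenever $g(y,\eta)=g$ and $\pi(y,\eta)$ lies in that leaf.

We combine these identities in block diagonal matrices. There is one block for each triple $(g,U,\psi)$, where $U$ is a set of at most $K$ variables and $\psi:U\to[n]$. The number of blocks is at most $2^{O(m)}n^K$.

- In $B_y$, the block is $Z_{\pi(y,\eta)}\oplus1$ if $g=g(y,\eta)$ and $\pi(y,\eta)$ gives $U$ the positions $\psi$. Otherwise it is zero.
- In $A_\lambda$, the block is the sum of $A_{\lambda,g,P}$ over the alive leaves $P$ with critical set $U$ whose open pairs all hold under $\psi$, with the blockers on their targets.

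For $\lambda\in\Lambda$, exactly one leaf contributes to $\langle A_\lambda,B_y\rangle$, namely the leaf for the guess $g(y,\eta)$ that contains $\pi(y,\eta)$. By (11), the hypothesis of Lemma 6 holds. Therefore
$$2^{O(m)}\,n^K\,(r+1)\ge m^{c_1m},$$
and so $r\ge m^{c_1m/2}$. For sufficiently small $c$, this contradicts $r\le n^{cn}$. □

## 7. Consequences Beyond Graph Drawing

The *semidefinite extension complexity* of a polytope is the least $r$ for which it is an affine image of an affine section of the cone of positive semidefinite $r\times r$ matrices.

**Corollary 12.** *The following polytopes have semidefinite extension complexity $n^{\Theta(n)}$:*

1. *the polytope $\mathcal P_{MQO}$ of [7] for two levels of $n$ nodes;*
2. *the quadratic ordering polytope [5] on $2n$ elements;*
3. *the quadratic assignment polytope on $2n$ elements.*

*Proof.* The numbers of vertices give the upper bounds. For the last two polytopes, pass to the face on which the first $n$ elements occupy the first $n$ positions. This does not increase the extension complexity.

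In all three cases, the vertices now correspond to our orderings, and every $\mathfrak d_G$ is an affine function of the vertex. Given an extension, choose a preimage $Z_\pi$ of each vertex. This lifting closes every graph with a single leaf, so Theorem 1 applies. □

## 8. Conclusion

For two-level vertical orderings, relaxations with graph-independent constraints and branching on ordering variables can improve on enumeration only by a constant factor in the exponent. The quadratic objective, chosen in [7] for the readability of the drawings, raises the size of exact formulations from $2^{O(n)}$ to $n^{\Theta(n)}$.

The result is asymptotic, our constant $c$ is tiny, and the hard graphs are dense. It is therefore consistent with the good behavior of $(\mathtt{SDP}_2)$ on the benchmarks of [7], and it does not bound the running time of arbitrary algorithms. We leave open the best value of $c$, and whether the same bound holds for graphs of bounded degree.

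## References

[1] P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. In *Proceedings of FOCS*, 1996.

[2] H. L. Bodlaender, F. V. Fomin, A. M. C. A. Koster, D. Kratsch, and D. M. Thilikos. A note on exact algorithms for vertex ordering problems on graphs. *Theory of Computing Systems*, 50, 2012.

[3] G. Braun, S. Pokutta, and D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. In *Proceedings of STOC*, 2015.

[4] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 2015.

[5] C. Buchheim, A. Wiegele, and L. Zheng. Exact algorithms for the quadratic linear ordering problem. *INFORMS Journal on Computing*, 22, 2010.

[6] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63, 2016.

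[7] M. Chimani and P. Hungerländer. Exact approaches to multi-level vertical orderings. Technical Report TR-FSUJ-CS-AE-11-02, FSU Jena, 2011.

[8] M. Chimani and P. Hungerländer. Multi-level verticality optimization: Concept, strategies, and drawing scheme. *Journal of Graph Algorithms and Applications*, 17(3):329–362, 2013.

[9] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64, 2017.

[10] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198, 2023.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62, 2015.

[12] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47, 2018.

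[13] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 2013.

[14] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[15] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. In *Proceedings of CCC*, 2020.

[16] E. J. Kim and D. Gonçalves. On exact algorithms for permutation CSP. arXiv:1203.2801, 2012.

[17] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[18] R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38, 1990.

[19] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

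[20] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of FOCS*, 2008.

[21] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.

[22] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

[23] A refutation of #ETH via ring CSPs, and its algorithmic consequences. Preprint, arXiv:2612.34699, 2026.
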